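# Counting Solves in Oracle-Structured Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing $f+g$ over $\mathbf R^n$, where $f$ is smooth, convex, and given by a value and gradient oracle, and $g$ is convex and available through a solver that minimizes $g$ plus a convex model of our choice. We ask how many solves are needed when polynomially many adaptive oracle calls are allowed. At inverse polynomial accuracy we determine this number up to logarithmic factors. It follows the rate of the accelerated proximal gradient method until it reaches about $n$ for deterministic methods, and about $\sqrt n$ for randomized methods, where it levels off. These lower bounds allow arbitrary convex models, and quadratic models attain them. The gain from randomization also requires models of nearly full rank. If the solver has inverse polynomial relative error, and each model is a trust penalty plus a convex function of at most $n/2$ linear forms, then $\Omega(n/\log n)$ solves are needed at high accuracy, even when $f$ is a known quadratic.

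**Keywords:** Composite convex optimization · Oracle complexity · Structured optimization · Bundle methods · Randomized methods

## 1 Introduction

Most methods for composite minimization access the nonsmooth term through its proximal operator. Shen, Ali, and Boyd [1] observed that a modeling system offers much more, since it can minimize that term plus any convex model we can describe. Their oracle-structured minimization method (OSMM) uses this freedom to combine a bundle of cuts, a low-rank curvature estimate, and a trust penalty. They prove that it converges, but give no rate.

Our goal is to determine what this stronger access is worth. We show that it reduces the number of solves needed for high accuracy from about $n$ to about $\sqrt n$, and no further. We also show which features a method must have to obtain the reduction.

### 1.1 Oracle calls and solves

We minimize $h=f+g$, with optimal value $h^\star$. Unmarked norms are Euclidean, and $c,C$ denote positive absolute constants.

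**Assumptions.** A *problem* is a pair $(f,g)$ with the following properties, where $L$ and $R$ are known.

- $f:\mathbf R^n\to\mathbf R$ is convex, and $\nabla f$ is $L$-Lipschitz.
- $g:\mathbf R^n\to\mathbf R\cup\{\infty\}$ is closed, proper, and convex.
- $h$ has a minimizer $x^\star$ with $\|x^\star\|\le R$.

An *$\epsilon$-solution* is a point with $h(x)-h^\star\le\epsilon$. We write $\kappa=LR^2/\epsilon$ and assume $\kappa\ge2$.

**Access.** A method has two operations.

- An *oracle call* returns $f(x)$ and $\nabla f(x)$ at any chosen $x$.
- A *solve* takes a closed proper convex function $\phi$, the *model*. It returns a minimizer $x$ of $\phi+g$ and the value $g(x)$, or reports that there is none. It also returns the least-norm $q\in\partial g(x)$ with $-q\in\partial\phi(x)$, when one exists.

A *$(Q,K)$-method* makes at most $Q$ oracle calls and $K$ solves, in any order, and outputs a point $\hat x$. Each operation may depend on all earlier answers. Other computation is unrestricted.

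**Low-rank models.** A model has *rank $r$* if it has the form
$$
\phi(x)=\chi(G^Tx)+(\lambda/2)\|x-z\|^2, \tag{1}
$$
with $G\in\mathbf R^{n\times r}$, $\chi:\mathbf R^r\to\mathbf R$ convex, and $\lambda>0$. The tentative update of OSMM has this form, with $r$ equal to its memory plus its curvature rank.

**Inexact solves.** Solves are exact unless we say otherwise. An *$\eta$-accurate solver* returns a point $\tilde x\in\mathbf{dom}\,g$, and its value, with
$$
\|\tilde x-x\|\le\eta\|x-z\|.
$$
Here $x$ is the exact minimizer and $z$ is the center of the model's quadratic term. The error may depend on earlier solves.

### 1.2 Complexity considerations

**Why count solves.** In three of the four examples in [1], a solve takes several times longer than an oracle call, even with $10^6$ samples in $f$. It is then natural to spend many calls on building each model.

**What proximal steps achieve.** The accelerated proximal gradient method has error at most $2LR^2/(K+1)^2$ after $K$ solves [2], so $O(\sqrt\kappa)$ solves suffice.

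So do $O(n\log\kappa)$. To see this, let $z^+$ be the proximal gradient step from $z$, with step size $1/L$, and let $d=L(z-z^+)$. Then [2]
$$
0\le h(z^+)-h^\star\le d^T(z-x^\star)-\|d\|^2/(2L).
$$
Suppose $\|z\|\le 2R$. If $\|d\|\le\epsilon/(3R)$, then $z^+$ is an $\epsilon$-solution. Otherwise the halfspace $\{x\mid d^T(x-z)\le0\}$ contains the ball of radius $\epsilon/(6LR)$ about $x^\star$. The center of gravity method [3], started on the ball of radius $2R$, therefore stops within $O(n\log\kappa)$ steps.

**Contribution.** Our first result is that richer models can do much better.

**Theorem 1.** *There is a randomized method that finds an $\epsilon$-solution of any problem with probability at least $9/10$. It uses $O(\sqrt n\log(n\kappa))$ solves, all with quadratic models, and a number of oracle calls and arithmetic operations polynomial in $n$ and $\log\kappa$.*

The next two results put no restriction on the models. In both, $\ell=2K+2$ and $N=Q+K+2$.

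**Theorem 2.** *Suppose $n\ge\ell\lceil 8\log(4N)\rceil$. For every deterministic $(Q,K)$-method there is a problem on which*
$$
h(\hat x)-h^\star\ge\frac{LR^2}{128(K+1)^2}. \tag{2}
$$

**Theorem 3.** *Suppose $n\ge\ell+8\ell^2\log(40\ell N)$. For every randomized $(Q,K)$-method there is a problem on which (2) holds with probability at least $9/10$.*

Let $n$ be large, let $C\le\kappa\le n^{O(1)}$, and let $Q$ be a large enough polynomial in $n$. The optimal number of solves then lies within the following bounds, up to constant factors.

| Methods | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $\min\{\sqrt\kappa,\ n/\log n\}$ | $\min\{\sqrt\kappa,\ n\log n\}$ |
| Randomized | $\min\{\sqrt\kappa,\ \sqrt{n/\log n}\}$ | $\min\{\sqrt\kappa,\ \sqrt n\log n\}$ |

In this range, no deterministic bundle or quasi-Newton method improves on proximal steps by more than logarithmic factors in the worst case. Our last result shows that randomization does not rescue low-rank models.

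**Theorem 4.** *Suppose $\kappa\ge Cn^3$, $n-r\ge C$, and $0<\eta\le1/2$. Consider a randomized method that uses models of rank $r$, any number of oracle calls, and at most $K$ solves. Suppose that for every problem and every $\eta$-accurate solver, with probability at least $2/3$, its output is within distance $\sqrt{\epsilon/L}$ of an $\epsilon$-solution. Then*
$$
K\ge\frac{c\,(n-r)^2}{n\log(n/\eta)}.
$$

The method of Theorem 1 meets this success criterion when $\eta$ is a small inverse polynomial in $n$ and $\kappa$ (see §A.3). So at such accuracies, matching its number of solves requires rank $n-O(n^{3/4})$, up to logarithmic factors in the second term.

**Limitations.** The polynomial in Theorem 1 is large, and we make no claim about practical speed. We do not know whether about $n$ oracle calls and about $\sqrt n$ solves can be achieved together. Theorem 4 is not proved for exact solves.

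## 2 A method based on sampling

The method maintains a point $x^k$, a subgradient $q^k\in\partial g(x^k)$, and a parameter $t_k>0$. We fix a small absolute constant $\delta>0$, chosen in §3. Let $B$ be the ball about the origin with radius $\rho=4R\sqrt{n+2}/\delta$.

### 2.1 Model of the oracle function

For $q\in\mathbf R^n$ and $t>0$, define the log-concave density
$$
p_{q,t}(x)\propto\exp\big(-t(f(x)+q^Tx)\big),\qquad x\in B.
$$
Sampling from it requires oracle calls, but no solves.

In iteration $k$ we set $t_{k+1}=(1+\delta/\sqrt n)t_k$. Let $\bar m$ and $\bar\Sigma$ be the mean and covariance of $p_{q^k,t_{k+1}}$. From samples we compute estimates that satisfy
$$
\|\bar\Sigma^{-1/2}(\hat m-\bar m)\|\le\delta^2,\qquad
(1-\delta)\bar\Sigma\preceq\hat\Sigma\preceq(1+\delta)\bar\Sigma. \tag{3}
$$
Our model of $f$ is
$$
\phi_k(x)=-(q^k)^Tx+\frac1{2t_{k+1}}(x-\hat m)^T\hat\Sigma^{-1}(x-\hat m).
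$$

### 2.2 Update

One solve gives the next point, and its optimality condition gives the next subgradient:
$$
x^{k+1}=\operatorname*{argmin}_x\big(\phi_k(x)+g(x)\big),\qquad
q^{k+1}=q^k-\frac1{t_{k+1}}\hat\Sigma^{-1}(x^{k+1}-\hat m). \tag{4}
$$

### 2.3 Algorithm summary

> **Algorithm 2.1.**
>
> **Initialize.** Let $x^0$ minimize $\nabla f(0)^Tx+(L/2)\|x\|^2+g(x)$. Set $q^0=-\nabla f(0)-Lx^0$ and $t_0=\delta^2/(L\rho^2)$.
>
> **For** $k=0,1,\ldots$
> 1. *Check the stopping criterion.* If $t_k\ge4n/\epsilon$, return $x^k$.
> 2. *Increase the parameter.* Set $t_{k+1}=(1+\delta/\sqrt n)t_k$.
> 3. *Sample.* Compute $\hat m$ and $\hat\Sigma$ satisfying (3).
> 4. *Solve.* Compute $x^{k+1}$ and $q^{k+1}$ by (4).

### 2.4 Related work

Counting two kinds of access separately is the theme of gradient sliding [4], projection-efficient methods [5], and recent work on weak proximal oracles [6]. Those bounds do not depend on the dimension, and do not allow general models.

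Algorithm 2.1 combines known ideas. The schedule for $t_k$ is that of simulated annealing [7]. Abernethy and Hazan [8] identified annealing with path following for the entropic barrier [9], and Badenbroek and de Klerk [10] analyzed an interior-point method based on sampled moments. Keeping $g$ exact inside each Newton step is the idea of proximal path following [11]. We give a short direct analysis, and regard the lower bounds as our main contribution.

Splitting a chain of hidden directions between two functions is due to Arjevani and Shamir [12] and Woodworth and Srebro [13]. Their many-round bounds either restrict the form of the method or take the dimension larger than the number of queries. Here the number of queries can far exceed the dimension.

That regime is studied in parallel optimization. Nemirovski [14] proved a lower bound of about $n^{1/3}$ rounds, and Bubeck, Jiang, Lee, Li, and Sidford [15] raised it to about $\sqrt n$ using a *wall function*. We borrow the wall idea in §4.3. Their bounds do not apply here, since our calls between two solves are adaptive, and can minimize $f$ outright. The gap between deterministic and randomized methods is analogous to the one for volume computation [16].

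The last step in the proof of Theorem 4 adapts rotation invariance arguments for matrix-vector queries [17, 18].

## 3 Convergence

In this section we prove Theorem 1. For a density $p$ with covariance $\Sigma$, write $\|x\|_p=\|\Sigma^{-1/2}x\|$ and $\|\theta\|_p^*=\|\Sigma^{1/2}\theta\|$.

**Four estimates.** Let $p\propto e^{-U}$ on $B$, with $U:\mathbf R^n\to\mathbf R$ convex, and let $p'$ be another density on $B$. Denote their means by $m,m'$ and their covariances by $\Sigma,\Sigma'$. Let $\Delta=\|p'/p-1\|_{L^2(p)}$. We prove the following in §A.1.

- **(a)** If $\Delta\le c$, then $\|m'-m\|_p\le\Delta$ and $(1-C\Delta)\Sigma\preceq\Sigma'\preceq(1+C\Delta)\Sigma$.
- **(b)** If $p'\propto p\,e^{\theta^Tx}$ and $s=\|\theta\|_p^*\le c$, then $\Delta\le Cs$ and $\|m'-m-\Sigma\theta\|_p\le Cs^2$.
- **(c)** If $p'\propto p^{1+\gamma}$ with $\gamma>0$, then $\Delta^2\le e^{n\gamma^2}-1$.
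- **(d)** If $\|x-m\|_p\le1/10$, then $x\in B$ and $U(x)\le\min_BU+4n$.

Let $p_k=p_{q^k,t_k}$, with mean $m_k$. We claim that if $\delta$ is small enough and (3) always holds, then
$$
\|x^k-m_k\|_{p_k}\le\delta\quad\text{for all }k. \tag{5}
$$

**The first iterate.** The proximal gradient map is nonexpansive and fixes $x^\star$, so $\|x^0\|\le2R$. For $x\in B$,
$$
|f(x)+(q^0)^Tx-f(0)|\le L\rho^2/2+2LR\rho\le L\rho^2.
$$
Thus $p_0$ is within a factor $e^{2\delta^2}$ of the uniform density, which has mean zero and covariance $(4R/\delta)^2I$. By (a), $\|x^0-m_0\|_{p_0}\le\delta/2+O(\delta^2)\le\delta$.

**The inductive step.** Let $\bar p=p_{q^k,t_{k+1}}$. By (c), the distance $\Delta$ from $p_k$ to $\bar p$ is at most $2\delta$. So (a) and (5) give $\|x^k-\bar m\|_{\bar p}\le4\delta$. By (3), $\|\hat\Sigma^{-1/2}(x^k-\hat m)\|\le5\delta$.

Put $d=x^{k+1}-\hat m$. Monotonicity of $\partial g$ and (4) imply
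$$
d^T\hat\Sigma^{-1}\big(d-(x^k-\hat m)\big)\le0,
$$
so $\|\hat\Sigma^{-1/2}d\|\le5\delta$.

Now $p_{k+1}\propto\bar p\,e^{\theta^Tx}$, where $\theta=\hat\Sigma^{-1}d$ satisfies $\|\theta\|_{\bar p}^*\le6\delta$. We have
$$
x^{k+1}-m_{k+1}=(\hat m-\bar m)+(\hat\Sigma-\bar\Sigma)\theta-(m_{k+1}-\bar m-\bar\Sigma\theta).
$$
By (3) and (b), each term has $\bar p$-norm $O(\delta^2)$. By (a) and (b), the same holds in the $p_{k+1}$-norm. This gives (5) for small enough $\delta$.

**Convergence of objective values.** Let $u(x)=f(x)+(q^k)^Tx$. Since $q^k\in\partial g(x^k)$ and $x^\star\in B$, (5) and (d) give
$$
0\le h(x^k)-h^\star\le u(x^k)-u(x^\star)\le u(x^k)-\min_Bu\le4n/t_k. \tag{6}
$$
So the output is an $\epsilon$-solution. The ratio of $4n/\epsilon$ to $t_0$ is $O(n^2\kappa)$, so there are $O(\sqrt n\log(n\kappa))$ solves.

In §A.2 we show that polynomial work ensures (3) in all iterations with probability $9/10$. This completes the proof.

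## 4 Lower bounds

### 4.1 A common reduction

For Theorems 2 and 3, we rescale the variable and the objective so that $L=8\ell$ and $R=\sqrt\ell$. The right-hand side of (2) is then $1/4$.

**Hard pairs.** Given finite convex functions $F_0$ and $F_1$, let
$$
\begin{aligned}
f(x)&=\min_p\Big(F_0(p)+\tfrac L2\|x-p\|^2\Big),\\
g(x)&=\min_p\Big(F_1(p)+\tfrac L2\|x-p\|^2\Big)+\frac{\|x\|^2}{8\ell}+I(x),
\end{aligned}
$$
where $I$ is the indicator function of the ball $\|x\|\le R$. This is a problem in the sense of §1.1.

**Probes.** A *probe* of $F$ specifies a differentiable strongly convex function $\psi$. It returns the minimizer $p$ of $\psi+F$ and the value $w=F(p)$.

An oracle call at $x$ is simulated by probing $F_0$ with $\psi(p)=(L/2)\|x-p\|^2$. A solve is simulated by probing $F_1$ with
$$
\psi(p)=\min_{\|x\|\le R}\Big(\phi(x)+\frac{\|x\|^2}{8\ell}+\frac L2\|x-p\|^2\Big).
$$
This $\psi$ is the Moreau envelope of a strongly convex function, so it is admissible. The answer $(p,w)$ determines the solver's unique minimizer $x$, the value $g(x)$, and the whole set $\partial g(x)$. If $\mathbf{dom}\,\phi$ misses the ball, no probe is needed.

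**Phases.** We append to the method an oracle call at $\hat x$, and then a solve whose model is the indicator function of $\{\hat x\}$. There are now at most $N$ probes, in phases $i=0,\ldots,\ell-1$. Even phases probe $F_0$, and odd phases probe $F_1$.

**A sufficient condition.** Let $v_1,\ldots,v_\ell$ be orthonormal, and set
$$
z_i=\sum_{j\le i}v_j,\qquad\theta_i=\sum_{j\le i}(-1)^{j+1}v_j.
$$
Note that $\theta_i^Tz_\ell$ is $0$ for even $i$ and $1$ for odd $i$. We claim that (2) follows from the two conditions
$$
w\ge(-1)^i\theta_\ell^Tp\quad\text{for every answer }(p,w)\text{ in every phase }i, \tag{7}
$$
$$
F_0(z_\ell)\le1/4,\qquad F_1(z_\ell)\le-3/4. \tag{8}
$$

To see this, we may assume $\|\hat x\|\le R$, since otherwise $h(\hat x)=\infty$. For the appended call, (7) gives
$$
f(\hat x)=w+\tfrac L2\|\hat x-p\|^2\ge\theta_\ell^T\hat x-\frac{\|\theta_\ell\|^2}{2L}=\theta_\ell^T\hat x-\frac1{16}.
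$$
In the same way $g(\hat x)\ge-\theta_\ell^T\hat x-1/16$. So $h(\hat x)\ge-1/8$, while (8) gives $h^\star\le h(z_\ell)\le-3/8$.

### 4.2 Deterministic methods

We now prove Theorem 2. Let $b=\lceil8\log(4N)\rceil$, and choose $\ell$ disjoint blocks of $b$ coordinates. Let $v_j$ be supported on block $j$, with independent random entries $\pm b^{-1/2}$.

We will answer the probes in phase $i$ using only $v_1,\ldots,v_i$. The functions $F_0$ and $F_1$ are defined afterwards.

**Answering a probe.** Consider a probe $\psi$ in phase $i$, and let $\sigma=(-1)^i$. Let $(p_j,w_j)$ be the earlier answers for the same function. With each we have stored an affine *cut* $a_j$, and we maintain
$$
a_j(p_j)=w_j,\qquad a_{j'}(p_j)\le w_j\quad\text{for all }j,j'. \tag{9}
$$

For $e\in\mathbf R^n$ with $\|e\|\le1/2$, define the affine function
$$
A_e(x)=\sigma\theta_i^Tx+e^T(x-z_i)-\beta(e),
$$
where
$$
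\beta(e)=\max\Big\{0,\ \max_j\big(\sigma\theta_i^Tp_j+e^T(p_j-z_i)-w_j\big)\Big\}.
$$
(A maximum over an empty set is $-\infty$.) The function $\beta$ is convex and nonnegative, and $A_e(p_j)\le w_j$ for all $j$.

We answer using the finite convex function
$$
H(x)=\max\Big\{\max_ja_j(x),\ \max_{\|e\|\le1/2}A_e(x)\Big\}.
$$
That is, we return $p=\operatorname{argmin}(\psi+H)$ and $w=H(p)$. We store the cut
$$
a(x)=w-\nabla\psi(p)^T(x-p).
$$
This cut supports $H$ at $p$, and $H(p_j)=w_j$ for all $j$. So (9) is preserved.

**The functions.** At the end, let $F_0$ and $F_1$ be the maxima of their stored cuts. By (9), each stored cut supports the final function at its own point. Hence every answer satisfies the optimality condition of its probe, and is correct. (If $F_1$ was never probed, we take $F_1=-1$.)

We verify (7) and (8) by induction over the probes, using two random events for each.

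**The answers are high.** By the minimax theorem, there are $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$ such that
$$
\max_{\|e\|\le1/2}A_e(p)=\sigma\theta_i^Tp+\sum_j\lambda_j(w_j-\sigma\theta_i^Tp_j)+\tfrac12\|y\|,
$$
where
$$
y=p-z_i-\sum_j\lambda_j(p_j-z_i).
$$
We choose these weights using only $v_1,\ldots,v_i$.

Suppose the earlier answers satisfy (7). Since $(\theta_\ell-\theta_i)^Tz_i=0$, we get
$$
w-\sigma\theta_\ell^Tp\ \ge\ \tfrac12\|y\|-\sigma(\theta_\ell-\theta_i)^Ty.
$$
So the new answer satisfies (7), provided
$$
\sigma(\theta_\ell-\theta_i)^Ty\le\|y\|/2. \tag{10}
$$

**The cuts are low.** The function $H$ is the maximum of a compact family of affine functions. Its supporting cut $a$ is therefore a convex combination of members of that family.

By convexity of $\beta$, it follows that $a$ is bounded above by a convex combination of earlier cuts and a single $A_e$. We choose this $e$ using only $v_1,\ldots,v_i$. If
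$$
e^T(z_\ell-z_i)\le\|e\|/2, \tag{11}
$$
then $A_e(z_\ell)\le\sigma\theta_i^Tz_\ell+1/4$. This bound is $1/4$ in even phases and $-3/4$ in odd phases. By induction, every stored cut obeys the corresponding bound at $z_\ell$, which is (8).

**Choosing the signs.** Condition on $v_1,\ldots,v_i$. This determines the run through phase $i$, including $y$ and $e$. By Hoeffding's inequality, (10) and (11) each fail with probability at most $\exp(-b/8)\le1/(4N)$.

There are at most $N$ probes, so all these inequalities hold together with probability at least $1/2$. Any such choice of signs gives the problem required by Theorem 2.

The problem depends on the queries that were made. This is why the argument does not extend to randomized methods.

### 4.3 Randomized methods

For Theorem 3 we fix the functions in advance. Let $v_1,\ldots,v_\ell$ be a uniformly random orthonormal sequence, and let $\tau=1/(2\ell)$. Define
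$$
Y_i=\{y\mid\|y\|\le1,\ |v_j^Ty|\le\tau\text{ for }j\le i\},\qquad D_i(x)=\max_{y\in Y_i}y^Tx.
$$
For $s\in\{0,1\}$, let
$$
F_s(x)=\max_{0\le j<\ell,\ j\equiv s\ (\mathrm{mod}\ 2)}\Big((-1)^s\theta_j^Tx+(\ell-j)\tau D_\ell(x)\Big).
$$
Since $D_\ell(z_\ell)\le\ell\tau=1/2$, condition (8) holds.

**A truncated run.** Fix the method's random choices. Consider a run in which phase $i$ is answered using
$$
F^{(i)}(x)=\max_{0\le j\le i,\ j\equiv i\ (\mathrm{mod}\ 2)}\Big(\sigma\theta_j^Tx+(\ell-j)\tau D_i(x)\Big),\qquad\sigma=(-1)^i.
$$
Through phase $i$, this run depends only on $v_1,\ldots,v_i$.

Let $p$ be the answer to a probe $\psi$ in phase $i$. By optimality and convexity of $\partial D_i(p)$,
$$
-\nabla\psi(p)=\sum_j\lambda_j\big(\sigma\theta_j+(\ell-j)\tau y\big). \tag{12}
$$
Here the $\lambda_j$ are convex weights on the active terms, and $y\in Y_i$ satisfies $y^Tp=D_i(p)$. We choose them using only $v_1,\ldots,v_i$.

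Let $\Pi_i$ be the projection onto the orthogonal complement of $v_1,\ldots,v_i$. Call the probe *typical* if
$$
|v_j^Tp|\le\tau\|\Pi_ip\|,\qquad|v_j^Ty|\le\tau\qquad\text{for all }j>i.
$$
Given $v_1,\ldots,v_i$, each later $v_j$ is uniform on the unit sphere of an $(n-i)$-dimensional space. The spherical cap bound shows that each inequality fails with probability at most $2\exp(-(n-\ell)\tau^2/2)$. The probability that some probe is not typical is therefore at most
$$
4\ell N\exp\big(-(n-\ell)/(8\ell^2)\big)\le1/10.
$$

**Typical answers are correct.** For a typical probe, $y\in Y_\ell\subseteq Y_i$. Thus $D_\ell(p)=D_i(p)\ge\|\Pi_ip\|$, and $y\in\partial D_\ell(p)$. For $i\le j\le\ell$, it follows that
$$
\sigma\theta_j^Tp+(\ell-j)\tau D_\ell(p)\le\sigma\theta_i^Tp+(\ell-i)\tau D_\ell(p). \tag{13}
$$

So the true function agrees with $F^{(i)}$ at $p$, and (12) is one of its subgradients there. The truncated answer is therefore the true answer. Taking $j=\ell$ in (13) gives (7).

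When all probes are typical, the two runs coincide and (2) holds. Averaging over the method's random choices gives a fixed sequence $v_1,\ldots,v_\ell$ for which this has probability at least $9/10$. This proves Theorem 3.

### 4.4 Low-rank models

To prove Theorem 4, we take $g$ to be the indicator function of a random subspace. We show that a low-rank solve can be simulated by a limited number of projections onto it, and that many projections are needed.

**The problem.** Rescale so that $L=1$ and $R=20\sqrt n$. The hypothesis on $\kappa$ then gives $\epsilon\le400/(Cn^2)$.

Let $s=\lfloor(n-r)/4\rfloor$, which we may assume is large. Fix an $s$-dimensional subspace $V$ and a unit vector $a\in V$. Writing $P_S$ for the orthogonal projection onto $S$, let
$$
f(x)=\tfrac12\|P_{V^\perp}x\|^2+\tfrac12(a^Tx-1)^2.
$$
Let $g$ be the indicator function of a uniformly random subspace $W$ of codimension $s-1$.

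Almost surely $W\cap V$ is a line, spanned by a uniformly random unit vector $v\in V$. So $h^\star=0$ and $x^\star=v/(a^Tv)$. With probability at least $0.95$, we have $\|x^\star\|\le R$.

**Projection queries.** A projection query returns $P_Wy$ for a chosen $y$. We describe what such queries reveal when $W$ is uniformly random with any codimension $d$.

After $t$ queries we know $t$-dimensional subspaces $W_t\subseteq W$ and $Z_t\subseteq W^\perp$. Let $E=(W_t+Z_t)^\perp$. Conditionally, $W^\perp\cap E$ is a uniformly random $(d-t)$-dimensional subspace of $E$.

Without loss of generality the next query is a unit vector $y\in E$. Its answer is
$$
P_Wy=\alpha y+\sqrt{\alpha(1-\alpha)}\,u,\qquad
\alpha\sim\mathrm{Beta}\Big(\frac{n-d-t}2,\frac{d-t}2\Big), \tag{14}
$$
where $u$ is an independent uniform unit vector in $E\cap y^\perp$. We add $P_Wy$ to $W_t$ and $y-P_Wy$ to $Z_t$. These statements follow by induction from rotation invariance. We use them for $d\in\{s-1,s\}$ and $t\le s/100$.

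**Conditioning of a solve.** Consider a model (1), scaled so that $\lambda=1$. Let $M=P_{Z_t^\perp}$ and $\omega=s/(36n)$. We claim that, with conditional probability at least $1-2e^{-s/50}$,
$$
\|P_Wy\|^2\ge\omega\|y\|^2\quad\text{for all }y\in\operatorname{range}(MG). \tag{15}
$$

To see this, write $W^\perp\cap E$ as the range of a standard Gaussian matrix $A$, with at most $s$ columns in $E$. The orthogonal complement $S$ of $\operatorname{range}(P_EG)$ in $E$ has dimension at least $n-2t-r\ge3s$.

For an $m\times k$ standard Gaussian matrix with $m\ge k$, each of the bounds
$$
\sigma_{\min}\ge\sqrt m-\sqrt k-\xi,\qquad\sigma_{\max}\le\sqrt m+\sqrt k+\xi
$$
fails with probability at most $e^{-\xi^2/2}$ [19]. So with the stated probability, $\sigma_{\min}(P_SA)\ge\sqrt s/2$ and $\|A\|\le3\sqrt n$.

The smallest angle between $W^\perp\cap E$ and $\operatorname{range}(P_EG)$ then has squared sine at least $\omega$. Since $P_W$ is the identity on $W_t$, (15) follows.

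**Simulating a solve.** The exact minimizer is $x=P_W(z-G\beta^\star)$, for some $\beta^\star\in\partial\chi(G^Tx)$. Starting from $\beta_0=0$, we iterate
$$
x_j=P_W(z-G\beta_j),\qquad
\beta_{j+1}\in\partial\chi\big(G^T(x_j-MG(\beta_{j+1}-\beta_j))\big).
$$
Such a $\beta_{j+1}$ exists, by the optimality condition for minimizing
$$
\chi\big(G^T(x_j+MG\beta_j+y)\big)+\|y\|^2/2
$$
over $y\in\operatorname{range}M$. Each iteration uses one projection query, and $M$ stays fixed during the solve.

Let $e_j=MG(\beta_j-\beta^\star)$, so that $x_j-x=-P_We_j$. Monotonicity of $\partial\chi$, followed by Cauchy–Schwarz and (15), gives
$$
\|e_{j+1}\|^2\le e_{j+1}^T(I-P_W)e_j\le(1-\omega)\|e_{j+1}\|\|e_j\|.
$$
Also $\sqrt\omega\|e_0\|\le\|P_Wz-x\|\le\|z-x\|$. Hence $\|x_J-x\|\le\eta\|z-x\|$ for a fixed $J=O((n/s)\log(n/\eta))$.

Our solver returns $x_J$ when (15) holds, and $x$ otherwise. It is $\eta$-accurate on every run.

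**Consequence of using few solves.** Suppose $K$ is smaller than the bound in Theorem 4, with $c$ small. Run the method, answering every solve with $x_J$, and finish by computing $\bar x=P_W\hat x$. This procedure makes $T\le s/100$ projection queries.

It agrees with a run against our solver except with probability $2Ke^{-s/50}\le0.01$. If that run succeeds, then $\bar x$ is within $\sqrt\epsilon$ of an $\epsilon$-solution. Since $\sqrt{2f}$ is $1$-Lipschitz, we get $\sqrt{2f(\bar x)}\le3\sqrt\epsilon$. Thus, with probability at least $0.6$,
$$
\|P_{V^\perp}\bar x\|\le3\sqrt\epsilon,\qquad\|\bar x\|\ge1/2. \tag{16}
$$

**Changing the codimension.** Now run the same procedure with $d=s$. By (14), the only change in the law of the answers is in the independent beta variables. Their parameters are $(a_1,a_2)=((n-s-t)/2,(s-t)/2)$ instead of $(a_1+\frac12,a_2-\frac12)$.

Under $d=s$, the likelihood ratio for one query has second moment
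$$
\frac{\Gamma(a_1)\Gamma(a_1+1)}{\Gamma(a_1+\frac12)^2}\cdot
\frac{\Gamma(a_2-1)\Gamma(a_2)}{\Gamma(a_2-\frac12)^2}
\le\Big(1+\frac1{2a_1}\Big)\Big(1+\frac1{2(a_2-1)}\Big)\le e^{3/s},
$$
where we use log-convexity of $\Gamma$. The two runs therefore have total variation distance at most $\frac12\sqrt{e^{0.03}-1}<0.1$. So (16) holds with probability at least $1/2$ when $d=s$.

But when $d=s$, we can write $W=\ker A^T$ with $A$ an $n\times s$ standard Gaussian matrix. The restriction of $A^T$ to $V$ is a square Gaussian matrix. Its least singular value is at least $c/\sqrt s$ with probability $0.95$ [20].

Together with $\|A\|\le3\sqrt n$, this shows that with probability at least $0.9$, the smallest angle between $W$ and $V$ has sine at least $c/(3n)$. Since $\bar x\in W$, this rules out (16) when $C$ is large. The contradiction proves Theorem 4.

## A Appendix

### A.1 Proof of the four estimates

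Linear images of log-concave distributions are log-concave. We also use three facts about a real log-concave variable $Z$ with mean zero and variance one [21]: its density is at most one, $\mathbf{Prob}(Z\ge0)\ge1/e$, and $\mathbf{Prob}(|Z|>u)\le e^{1-u}$.

**Proof of (a).** Let $Z=v^T(X-m)$, with $v^T\Sigma v=1$. Cauchy–Schwarz gives
$$
|\mathbf E_{p'}Z|\le\Delta,\qquad|\mathbf E_{p'}Z^2-1|\le\Delta(\mathbf E_pZ^4)^{1/2}\le C\Delta.
$$
Both claims follow by varying $v$.

**Proof of (b).** Let $Z=\theta^T(X-m)/s$, with $0<s\le1/4$. The tail bound gives $\|e^{sZ}-1-sZ\|_{L^2(p)}\le Cs^2$. After normalization,
$$
\|p'/p-1-sZ\|_{L^2(p)}\le Cs^2.
$$
This bounds $\Delta$. Since $\mathbf E_p[sZ(X-m)]=\Sigma\theta$, Cauchy–Schwarz gives the bound on the mean.

**Proof of (c).** Let $x_0$ minimize $U$ over $B$, and subtract a constant so that $U(x_0)=0$. Let $J(a)=\int_Be^{-aU}$. Then
$$
a^nJ(a)=\int_{\{y\,\mid\,x_0+y/a\in B\}}e^{-aU(x_0+y/a)}\,dy. \tag{17}
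$$
The perspective of a convex function is convex, so Prékopa's theorem shows that (17) is log-concave in $a>0$. Therefore
$$
1+\Delta^2=\frac{J(1)J(1+2\gamma)}{J(1+\gamma)^2}\le\Big(\frac{(1+\gamma)^2}{1+2\gamma}\Big)^n\le e^{n\gamma^2}.
$$

**Proof of (d).** The domain and integrand in (17) are nondecreasing in $a$. Taking the logarithmic derivative at $a=1$ gives $\mathbf E_pU\le n$. So the closed convex set $S=\{y\in B\mid U(y)\le4n\}$ has probability at least $3/4$.

If $x\notin S$, some halfspace with $x$ on its boundary misses $S$. By the facts above, this halfspace has probability at least $1/e-1/10>1/4$, a contradiction.

### A.2 Details of sampling

Let $u$ be as in (6), which gives $u(x^\star)-\min_Bu\le4n/t_k$. A step of length $R$ from $x^\star$ along $-\nabla u(x^\star)$ stays in $B$, so
$$
R\|\nabla u(x^\star)\|\le4n/t_k+LR^2/2.
$$
Also $t_{k+1}\le2t_k\le8n/\epsilon$. Hence the logarithm of each sampled density is $(\Lambda/\rho)$-Lipschitz on $B$, where $\Lambda\ge2$ is polynomial in $n$ and $\kappa$.

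After locating its mode by the ellipsoid method, we can sample such a log-concave density to total variation error $\zeta$ with work polynomial in $n$, $\log\Lambda$, and $1/\zeta$ [22].

Let $K$ be the number of iterations. Standardized coordinates have bounded fourth moments. By Chebyshev's inequality, the empirical moments of $O(n^2K)$ independent exact samples satisfy (3), except with probability $1/(20K)$. We choose $\zeta$ so that the total variation errors of all samples sum to at most $1/20$. This gives the probability and work bounds in Theorem 1.

### A.3 Details of inexact solves

We first bound the condition number of the covariance $\Sigma$ of a sampled density $p$. Let $X\sim p$, $y\in B$, and $\alpha=1/(n+\Lambda)$. By the Lipschitz bound, the density of $(1-\alpha)X+\alpha y$ is at most $Cp$. Comparing second moments about the mean $m$ gives
$$
\alpha^2\big(v^T(y-m)\big)^2\le Cv^T\Sigma v\quad\text{for all }v.
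$$
It follows that $c\alpha^2\rho^2I\preceq\Sigma\preceq\rho^2I$.

Now run Algorithm 2.1 with an $\eta$-accurate solver, sampling to half the tolerances in (3). Let $x^k$ and $q^k$ be the exact minimizer and subgradient for the model actually submitted. Let $\tilde q^k$ be the value computed from the returned point. We claim that if $\eta\le\delta^3/(n+\Lambda)$, then
$$
t_k\|\tilde q^k-q^k\|_{p_k}^*\le\delta^3. \tag{18}
$$

For $k=0$ this follows from $\|\tilde q^0-q^0\|\le2\eta LR$. Suppose it holds for $k$.

By (a) and (b), sampling with $\tilde q^k$ changes the standardized moments by $O(\delta^3)$. It changes $\Lambda$ by $O(n+\Lambda)$, so the work stays polynomial. Using $\tilde q^k$ in the model is equivalent to using $q^k$ and shifting $\hat m$ by $t_{k+1}\hat\Sigma(\tilde q^k-q^k)$, which has local norm $O(\delta^3)$. So (3) holds for the equivalent model, and the inductive step of §3 applies.

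By (4) and the condition number bound, the next error in (18) is $O(\eta\delta(n+\Lambda))\le\delta^3$. This proves the claim.

The exact minimizer of the last subproblem is therefore an $\epsilon$-solution, and the returned point is within $2\eta\rho$ of it. If also $\eta\le\sqrt{\epsilon/L}/(2\rho)$, the success criterion of Theorem 4 is met.

## References

1. X. Shen, A. Ali, S. Boyd. Minimizing oracle-structured composite functions. arXiv:2105.14153 (2021).
2. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* (2009).
3. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).
4. G. Lan. Gradient sliding for composite optimization. *Math. Program.* (2016).
5. K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. *NeurIPS* (2020).
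6. D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423 (2026).
7. A. Kalai, S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.* (2006).
8. J. Abernethy, E. Hazan. Faster convex optimization: Simulated annealing with an efficient universal barrier. *ICML* (2016).
9. S. Bubeck, R. Eldan. The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT* (2015).
10. R. Badenbroek, E. de Klerk. Complexity analysis of a sampling-based interior point method for convex optimization. *Math. Oper. Res.* (2022).
11. Q. Tran-Dinh, A. Kyrillidis, V. Cevher. An inexact proximal path-following algorithm for constrained convex minimization. *SIAM J. Optim.* (2014).
12. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS* (2015).
13. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS* (2016).
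14. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* (1994).
15. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS* (2019).
16. I. Bárány, Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.* (1987).
17. X. Sun, D. Woodruff, G. Yang, J. Zhang. Querying a matrix through matrix-vector products. *ICALP* (2019).
18. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT* (2020).
19. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1 (2001).
20. A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* (1988).
21. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* (2007).
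22. L. Lovász, S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS* (2006).
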